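# The Accuracy That Reinforcement Learning Requires of a Function Approximator

Claude

*Autonomous unpublished manuscript*

A learner that keeps its knowledge in a function approximator has that knowledge disturbed at every update. Thrun and Schwartz [15] argued that even zero-mean disturbances defeat Q-Learning unless their size $\varepsilon$ is below roughly $1/L$, where $L$ is the horizon of the task. In this paper we determine the accuracy that is needed when the update rule may be chosen freely. We first prove that their barrier holds for every rule in which an action's entry is computed from that action's consequences alone. We then show that it is not a barrier to reinforcement learning. Storing one noisy number per state-action pair, near-optimal policies can be learned in all domains with $n$ actions, in a number of sweeps polynomial in $L$, if and only if $\varepsilon=O((\ln L)^{-1/n})$. Given more time, $\varepsilon=.05$ suffices at every horizon.

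## 1 Introduction

Reinforcement learning methods such as Q-Learning [18] compute new estimates from old ones. When the estimates are held by a function approximator, each error of the approximator enters all later computations. How accurate, then, must the approximator be?

Thrun and Schwartz [15] made this question precise by modeling the approximator as a source of zero-mean noise, proportional to the range of the numbers it represents. They observed that maximization turns such noise into systematic overestimation, and concluded that the error must be of order $1/L$. By their tables, an approximator with five percent error supports paths of about a dozen steps. They suspected that similar effects occur for related techniques, for approximately optimal policies, for dependent errors, and in stochastic domains.

Since then, overestimation has been attacked with double estimators [7] and ensembles [9], and the accumulation of error over long horizons remains an active concern [19]. The classical bound on the loss of approximate value iteration is of order $\varepsilon L^2$ [3], which non-stationary policies improve to $\varepsilon L$ [13]. Dynamic policy programming [1] and its relatives [17] make zero-mean errors average out. However, they either retain earlier estimates exactly, or store a function whose range grows with the number of iterations. If the error grows with that range, the gain in their bounds disappears. To our knowledge, no rule using a single approximator has been shown to tolerate errors beyond order $1/L$ in general domains.

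In the current paper we settle the question for arbitrary local update rules. The errors may have any bounded zero-mean law and any dependence. Table 1 summarizes the results, of which Theorems 2 and 3 are the main ones.

Table 1: The error that can be tolerated at horizon $L$, for a fixed number $n$ of actions and a fixed small loss.

| Learning rule | Tolerable error | Source |
|---|---|---|
| any value rule | at most of order $1/L$ | Theorem 1 ($n=2$) |
| a smooth rule, in deterministic domains | at least $L^{-3/4}$, up to logarithms | Theorem 4 |
| the best rule with polynomially many sweeps | exactly of order $(\ln L)^{-1/n}$ | Theorems 2 and 3 |
| the best rule with no time limit | at least $.05$ | Theorem 2 |

Our point of view is that of von Neumann's theory of reliable computation with unreliable components [10]. We also draw on the *coin problem*, that of detecting the bias of a coin with little memory [4, 5, 6, 14]. Lemma 1 below adapts a known solution of that problem. Lemma 2 sharpens the lower bound of [5, 14], which is needed to make our two bounds meet. All proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

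## 2 The Accuracy Barrier for Stored Values

A *domain* is a Markov decision process with finitely many states and $n\ge2$ actions in each. Executing action $a$ in state $s$ yields a reward $r$, and either leads to a state $s'$ or ends the episode. The discount factor is $\gamma=1-1/L$ for an integer $L\ge2$. We assume $0\le r\le1$ on a final step and $0\le r\le1/L$ on other steps, so that all values lie in $[0,1]$. This covers continuing tasks as well as the goal tasks of [15]. After a final step, any function of $s'$ is taken to be zero.

The learner stores one number $x(s,a)$ per state-action pair, starting from a constant table, and makes $T$ *sweeps*. A *learning rule* specifies, for sweep $t$, a target

$$F_t\big(s,\,a,\,x(s,\cdot),\,r,\,x(s',\cdot)\big)\ \in\ [0,1] \tag{1}$$

for each transition. The functions $F_t$ may depend on parameters such as $L$ and $\varepsilon$, and on random numbers drawn so far. The table is the learner's only record of the domain. The learned policy $\pi$ is greedy with respect to the final table, and its *loss* is $\max_s\big(V^*(s)-E[V^\pi(s)]\big)$.

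In each sweep the approximator rewrites every entry. We call it *unbiased with accuracy* $\varepsilon\le\frac12$ if, conditionally on the past,

* (i) the expectation of the new $x(s,a)$ equals the expectation of the target (1) over $(r,s')$, and
* (ii) the new $x(s,a)$ is within $\varepsilon$ of the interval spanned by the possible targets for $(s,a)$.

The approximator may thus use one sampled transition, or average over many. The *uniform model* of [15] is the case in which it returns the expected target plus independent noise, uniform on $[-\varepsilon,\varepsilon]$.

Call (1) a *value rule* if it ignores the name of $s$ and reads no entry of $x(s,\cdot)$ other than $x(s,a)$. Q-Learning is a value rule. It remains one if we add step sizes, soft maxima or nonlinear rescaling, or the additive costs and pseudo-costs proposed in [15].

**Theorem 1.** *Consider the uniform model with $n=2$. For every value rule and every $\lambda\ge1$ there is a deterministic domain, with reward only for entering a goal and with every state at most $L$ steps from that goal, that has the following property. From some state, the learned policy reaches the goal within $\lambda L$ steps with probability at most $C\lambda/(\varepsilon L)$.*

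Once $\varepsilon L$ is large, no value rule can guarantee even roughly shortest paths, however many sweeps it makes. The order $1/L$ is exact for these domains. If $\varepsilon<1/(2L)$, distances can be stored as multiples of $1/L$ and recovered by rounding.

## 3 Learning Beyond the Barrier

Rounding does not by itself get past the barrier. With errors much larger than $1/L$, an entry cannot hold a value precisely enough to tell neighboring states apart. Nevertheless, the following holds.

**Theorem 2.** *Let $0<\delta<1$, and let $d\ge1$ be an integer with*

$$3n(2d+1)\ \le\ \lfloor 1/(4\varepsilon)\rfloor^{\,n}. \tag{2}$$

*There is a learning rule whose loss is at most $\delta$ in every domain, with every unbiased approximator of accuracy $\varepsilon$. Its number of sweeps does not depend on the number of states, and satisfies*

$$\ln T\ \le\ C\,d\,(nL/\delta)^{C/d}.$$

For $d=\lceil\ln(nL/\delta)\rceil$ the number of sweeps is polynomial in $nL/\delta$, and (2) holds whenever $\varepsilon\le d^{-1/n}/21$. For $d=1$, condition (2) holds whenever $\varepsilon\le.05$.

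Exactly optimal paths are covered as well. In the domains of Theorem 1 any detour loses at least $1/(eL)$. Hence $\delta=p/(eL)$ yields a shortest path from any given state with probability at least $1-p$.

We now describe the rule. It never stores a value. Each state holds a random bit whose *expectation* is its value, and decisions are made by statistical tests that need very little memory.

**Lemma 1.** *Let $0<\theta\le.1$ and $d\ge1$. There is a randomized test which is given a threshold $u\in[0,1]$ and a clock, and reads $M$ numbers in $[-1,2]$, where $\ln M\le7d\,\theta^{-2/d}$. Between readings it keeps only a counter with $2d+1$ states. If every reading has conditional mean at least $u+\theta$, it accepts with probability at least $1-\theta$. If every reading has conditional mean at most $u-\theta$, it rejects with probability at least $1-\theta$.*

We use the parameters

$$\kappa=\frac1{\lceil8L^2/\delta\rceil},\qquad \theta=\frac{\kappa^2}{2n},\qquad \rho=\frac{\delta}{8nL^4}.$$

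*Records.* Each state keeps a current action $\pi(s)$, a counter for Lemma 1, and a role. The role is *tester*, *relay with bit 0*, or *relay with bit 1*. By (2), this record can be written as $n$ digits in base $\lfloor1/(4\varepsilon)\rfloor$, one per entry.

A digit $j$ is stored using a target $4\varepsilon j+\varepsilon y$ with $y\in[0,1]$, where $y=0$ unless stated otherwise. The stored number $x$ lies in $[4\varepsilon j-\varepsilon,\,4\varepsilon j+2\varepsilon]$, so $j$ is recovered exactly. The *reading* $(x-4\varepsilon j)/\varepsilon$ lies in $[-1,2]$ and has conditional mean $E[y]$. All entries of a state see the same record, readings and random numbers, so they agree on the next record.

*Probes.* The clock supplies a trial value $v\in[0,1]$. Let $B(s)=v$ if $s$ is a tester, and let $B(s)$ be its bit if $s$ is a relay. A probe takes two sweeps. The first uses

$$y=r+\gamma B(s'),$$

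and in the second each state may pass one of its readings to a test.

*Evaluations.* An evaluation sets all relay bits to zero and then repeats the following step $\lceil L\ln(1/\theta)\rceil$ times. A threshold $u$ is drawn uniformly from $[0,1]$. Over $M$ probes, each relay $s$ tests the readings of action $\pi(s)$ against $u$. It then sets its bit to 1 if the test accepts, and to 0 otherwise.

*Rounds.* At the start of a round, each state independently becomes a tester with probability $\rho$, and a relay otherwise. Then, for $v=0,\kappa,2\kappa,\dots,1$ in this order, and for each action $a$, every tester runs a test with threshold $v$. Each of the $M$ readings for this test is the reading of $a$ in a probe that follows a fresh evaluation. If the test accepts, the tester sets $\pi(s)=a$.

The rule performs $\lceil(L/\rho)\ln(4/\delta)\rceil$ rounds. A last sweep uses target 1 for $\pi(s)$ and 0 for the other actions.

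The random threshold turns a noisy expectation back into a bit with almost no bias, so noise does not build up along a path. A relay never takes a maximum, so there is no systematic overestimation to pass on. Since testers are rare, they seldom disturb one another, and no state needs two counters at once.

## 4 Bounds for Failure of Every Learning Rule

We next show that the accuracy in Theorem 2 cannot be relaxed.

A *program of width $W$* reads independent inputs $U_1,\dots,U_T$. It starts in a fixed one of $W$ states. At each step $t<T$ it moves to a state determined by $t$, its present state and $U_t$. At step $T$ it outputs a number $f\in[0,1]$ determined by its state and $U_T$.

**Lemma 2.** *Let $\xi_t$ be a bounded zero-mean function of $U_t$, for each $t$. For every program of width $W$ and every integer $k\ge2$,*

$$E\Big[f\sum_t\xi_t\Big]\ \le\ (32k)^{W-1}\Big(\sum_tE|\xi_t|^k\Big)^{1/k}.$$

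For coin flips, Steinberger [14], improving on Brody and Verbin [5], obtained a bound of the form $O(\ln T)^{W-2}$. It shows that detecting a polynomially small bias requires width of order $\ln T/\ln\ln T$. Lemma 2, with $k$ constant, raises this to $\ln T$. Rossman [12] made an analogous improvement for formulas of bounded depth.

**Theorem 3.** *Suppose that a learning rule with $T$ sweeps has loss at most $1/8$ in every one-state domain, with every unbiased approximator of accuracy $\varepsilon$. Let $W=(7/\varepsilon)^n$. Then, for every integer $k\ge2$,*

$$\varepsilon L\ \le\ (32k)^{W}\,T^{1/k}.$$

Together, the two theorems give the required accuracy.

**Corollary.** *Fix $n\ge2$ and $0<\delta\le1/8$. Consider rules that guarantee loss at most $\delta$ in all domains, with all unbiased approximators of accuracy $\varepsilon$.*

*(a) Such rules exist with $T$ polynomial in $L$ if and only if $\varepsilon=O((\ln L)^{-1/n})$.*

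*(b) For fixed $\varepsilon\le.05$ and $L\to\infty$, the least possible $T$ is $\exp\big(L^{\Theta(\varepsilon^n)}\big)$.*

Note that the hard domains have a single state. Neither long chains of estimates nor repeated maximization raises the order of accuracy that is needed.

## 5 A Smooth Rule

The rule of Sect. 3 uses its entries as digits. In deterministic domains the barrier can also be crossed without any such coding. Start from $G=4$ and iterate

$$G(s,a)\ \longleftarrow\ G(s,a)+V(s)-r-\gamma V(s'), \tag{3}$$

where $V(s)$ is $4-\min_aG(s,a)$, clipped to $[0,1]$. Run $T=\lceil24L/\delta\rceil$ sweeps, and store $G$ on a logarithmic scale,

$$x=1-(\ln G)/\Lambda,\qquad \Lambda=\ln(2T+10),$$

with targets clipped to $[0,1]$.

Up to sign and clipping, (3) is the update of advantage learning [2] in the form used by dynamic policy programming [1]. Compressing the stored scale is also a known device [11]. The point of the combination is that errors become proportional to the gaps $G$, and the gaps along any trajectory have a small sum.

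**Theorem 4.** *Let $0<\delta<1$. In a deterministic domain with $N$ state-action pairs, rule (3) has loss at most $\delta$ with every unbiased approximator of accuracy*

$$\varepsilon\ \le\ c\,\delta^{3/2}L^{-3/4}\big/\ln^{3/2}(NL/\delta).$$

## 6 Discussion

We have determined how accurate a single approximator must be for reinforcement learning, in the noise model of [15] extended to all bounded zero-mean errors. The results suggest the following conclusions.

* Correcting the bias of a value rule cannot remove the barrier at $1/L$. Both of our rules pass it by letting the entries of a state read one another.
* Unbounded memory, the first remedy proposed in [15], is not necessary. A fixed residual error costs time, by the amount given in the Corollary, but does not limit the horizon.
* Additional actions increase overestimation in Q-Learning. For the best rule they relax the required accuracy, because each action brings storage with it.
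* Zero mean is essential. An approximator allowed a bias of $1/L$ can make the two domains in the proof of Theorem 3 indistinguishable.

These conclusions are subject to the limits of the model. We assumed that every pair is updated in every sweep, and that the accuracy does not depend on how complicated the targets are. The targets of Sect. 3 may be much harder for a neural network to fit than values are, and the polynomial in Theorem 2 has high degree. That rule establishes what is possible and is not offered for practical use. We report no experiments, and do not know whether the exponent in Theorem 4 is the best for rule (3). Finally, Theorem 3 concerns rules that must cope with every unbiased approximator. Its proof uses randomized rounding, and leaves open whether a rule tailored to uniform noise can do better.

## Appendix: Proofs

**Theorem 1.** Let $K=\lfloor\varepsilon L/24\rfloor$. We may assume $K\ge1$, since otherwise the bound is trivial. Let $D$ take each integer value $j\ge K$ with probability $p_j=\sqrt K/(3j^{3/2})$. These probabilities sum to at most 1. Otherwise let $D=0$.

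*The domain.* To *extend* a state $u$ at distance $h<L$ from the goal, draw a fresh $D$, and replace it by 0 if $h+D>L$. Create a new state whose two actions lead, in random order, to $u$ and to the state obtained from $u$ by $D$ successive fresh extensions. The new state is at distance $h+1$, and every route from it to the goal passes through $u$.

Let $u_0$ be the goal, and let $u_{i+1}$ extend $u_i$ for $i<L$. The recursion may be infinite. However, the final entries at $u_1,\dots,u_L$ depend only on states within $T$ steps of them. Setting $D=0$ at recursion depths above $T$ therefore gives a finite domain with the same entries at these states. We analyze the untruncated domain.

Let $X_i$ be the value of $D$ at $u_{i+1}$ if the learned policy takes the detour there, and 0 otherwise. The learned path from $u_L$ has length at least $L+\sum_iX_i$. Let $\mathcal F_i$ comprise the rule's random numbers, and the structure and noise of everything reachable from $u_i$.

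For each $i$ and $a$, imagine an additional pair with action $a$ that leads to $u_i$ and has its own noise. Let $\phi_a(i)$ be its target in the last sweep. For $i\ne l$, let $e(i,l)$ be the probability, over the final noise only, that of $\phi_1(i)+Y_1$ and $\phi_2(l)+Y_2$ the larger belongs to the larger index. Given $\mathcal F_i$, a state obtained from $u_i$ by $j$ extensions has the same law as $u_{i+j}$. For a value rule the same is true of the history of its entries. Hence $E[X_i\mid\mathcal F_i]=E[O_i\mid\mathcal F_i]$, where

$$O_i=\frac12\sum_{j=K}^{L-i}j\,p_j\big(e(i,i+j)+e(i+j,i)\big),\qquad \sum_iO_i=\frac{\sqrt K}{6}\sum_{|i-l|\ge K}\frac{e(i,l)}{\sqrt{|i-l|}}.$$

*Counting confusions.* Divide $[0,1]$ into at most $2/\varepsilon$ cells of length at most $\varepsilon$. Classify each index $i$ by the cell of $\phi_1(i)$ and by $i$ modulo $3K$. There are at most $L/4$ classes, so we can form at least $L/3$ disjoint pairs $i<i'$ within classes.

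For such a pair, $\phi_1(i)+Y_1$ and $\phi_1(i')+Y_1$ have total variation distance at most $\frac12$. Thus $e(i,l)+e(i',l)\ge\frac12$ whenever $i<l<i'$. The indices $l$ in the middle third contribute at least $\sqrt{K(i'-i)}/36\ge K/36$ to the last sum. It follows that $\sum_iO_i\ge KL/108$ always.

Let $I_i$ indicate the event $\sum_{j<i}X_j\le\lambda L$, which is determined by $\mathcal F_i$. Since $X_i\le L$,

$$2\lambda L\ \ge\ E\sum_iI_iX_i\ =\ E\sum_iI_iO_i\ \ge\ \frac{KL}{108}\,Prob\Big[\sum_iX_i\le\lambda L\Big].$$

This proves the bound on average over the random domain, and so for some fixed domain. □

**Lemma 1.** We use amplification by AND/OR trees, as in [5, 16]. Let $b=\lceil4\theta^{-2/d}\rceil\ge5$. An OR of $2^b$ ANDs, each of $b$ independent bits of mean $p$, has mean $A(p)=1-(1-p^b)^{2^b}$. Since $A(\frac13)\le(\frac23)^b<\frac13$ and $A(\frac12)>\frac12$, there is a fixed point $p^*\in(\frac13,\frac12)$.

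Measure probabilities by their log-odds. In this coordinate, with $q=p^b$, the AND and the OR have derivatives

$$\frac{b(1-p)}{1-p^b}\ge\max\{1,\,b(1-p)\},\qquad \frac{2^bq}{1-(1-q)^{2^b}}\ge\max\{1,\,(2p)^b\}.$$

The first is at least $b/4$ for $p\le\frac34$, and the second is for $p\ge\frac34$. So $d$ layers of $A$ multiply the log-odds distance from $p^*$ by at least $\theta^{-2}$. If $|p-p^*|\ge\theta/6$, this distance starts at $2\theta/3$ or more, and ends at $2/(3\theta)\ge\ln(2/\theta)$ or more. As the log-odds of $p^*$ lie in $(-\ln2,0)$, the output is on the wrong side with probability at most $\theta$.

The tree has $M=(b2^b)^d\le4^{bd}$ leaves, which gives the bound on $M$. Convert each reading $z$ into a leaf that equals 1 with probability $p^*+(z-u)/6\in[0,1]$. In the first case of the lemma the leaves stochastically dominate independent bits of mean $p^*+\theta/6$. In the second they are dominated by independent bits of mean $p^*-\theta/6$. The tree is monotone, so the error bounds follow.

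Read the leaves from left to right. It suffices to remember the height of the highest unfinished gate whose value is already decided, or that there is none. Indeed, an undecided AND has received only ones, and an undecided OR only zeros. This takes $2d+1$ states. □

**Theorem 2.** Counting sweeps gives $T\le(nL/\delta)^CM^2$, and Lemma 1 then gives the stated bound on $\ln T$. To bound the loss, consider one round. Condition on the past, including the policy $\pi$ at its start, and for now on the set $Z$ of testers.

*What a tester measures.* For $s\in Z$, execute $a$ and then follow $\pi$ until the first time $\tau\ge1$ at which the state is in $Z$. Put $\gamma^\tau=0$ if this never happens. Let $\alpha(s,a)$ be the expected discounted reward collected until then, and let $\beta(s,a)=E[\gamma^\tau]$. Then $\alpha+\beta\le1$ and $1-\beta\ge1/L$. Define $g(s,a)=\alpha/(1-\beta)\in[0,1]$, so that

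$$\alpha+\beta v-v=(1-\beta)(g-v). \tag{4}$$

During one step of an evaluation, the readings of a relay $s$ have the fixed conditional mean $\mu=E[r+\gamma B(s')\mid s,\pi(s)]$. Since $u$ is uniform, Lemma 1 shows that the new bit has mean within $2\theta$ of $\mu$.

The expected values of $B$ therefore follow the evaluation recursion for $\pi$, with testers held at $v$, up to an error of $2\theta$ per step. This recursion is a $\gamma$-contraction. At the end of the evaluation the expected values are within $\theta+2\theta L\le3\theta L$ of its fixed point. So, conditionally on everything before that evaluation, the tester's next reading has mean within $3\theta L$ of $\alpha+\beta v$.

If $|g(s,a)-v|\ge\kappa$, then (4) is at least $\kappa/L\ge4\theta L$ in absolute value. The test for $(v,a)$ then reports the sign of $g(s,a)-v$, except with probability $\theta$. All such tests at $s$ are correct, except with probability $n(1/\kappa+1)\theta\le\kappa$. In that case the action $\pi'(s)$ held at the end of the round satisfies

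$$g(s,\pi'(s))\ \ge\ \max_ag(s,a)-3\kappa. \tag{5}$$

This is trivial if the maximum is below $\kappa$. Otherwise some test with $v\ge\max_ag-2\kappa$ accepts, and the last test to accept has $g>v-\kappa$.

*Interference between testers.* Let $h(s,a)$ be the part of $E[\gamma^\tau]$ due to arrivals in $Z\setminus\{s\}$. Let $\sigma$ be any policy that agrees with $\pi$ outside $Z$ and has $\sigma(s)=a$. Then $V^\sigma(s)$ differs from $\alpha+\beta V^\sigma(s)$ by at most $h(s,a)$. By (4),

$$|V^\sigma(s)-g(s,a)|\ \le\ L\,h(s,a). \tag{6}$$

Let $a^+$ maximize $Q^\pi(s,\cdot)$, and put $J(s)=Q^\pi(s,a^+)-V^\pi(s)\ge0$. Changing $\pi$ to $a^+$ at $s$ alone gives value at least $Q^\pi(s,a^+)$ at $s$, by the policy improvement theorem. Apply (6) to this policy and to $\pi'$. With (5) we obtain, for $s\in Z$,

$$E[V^{\pi'}(s)\mid Z]-V^\pi(s)\ \ge\ J(s)-\eta(s),\qquad \eta(s)=4\kappa+2L\sum_ah(s,a). \tag{7}$$

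A trajectory that starts with $a$ and follows $\pi$ is independent of $Z$. Hence $E[h(s,a)\mid s\in Z]\le\rho L$, and $E[\eta(s)\mid s\in Z]\le\bar\eta=4\kappa+2n\rho L^2$.

*Progress.* The remaining argument resembles that for conservative policy iteration [8]. Fix a state $s_0$. The two policies agree until $Z$ is reached, so

$$V^{\pi'}(s_0)-V^\pi(s_0)=\sum_{s\in Z}\nu_Z(s)\big(V^{\pi'}(s)-V^\pi(s)\big).$$

Here $\nu_Z(s)$ is the discounted probability that $\pi$ first meets $Z$ at $s$, counting time zero. We have $\nu_Z(s_0)=1$ if $s_0\in Z$. Moreover, $\nu_Z(s)$ is at most the expected discounted number of visits of $\pi$ to $s$. These numbers do not depend on $Z$ and sum to at most $L$. Using (7) and averaging over $Z$,

$$E[V^{\pi'}(s_0)]\ \ge\ (1-\rho)V^\pi(s_0)+\rho\max_aQ^\pi(s_0,a)-\rho L\bar\eta.$$

Replace the maximum by an optimal action and average over the past. The losses $\Delta$ before and $\Delta'$ after the round then satisfy

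$$\Delta'\ \le\ (1-\rho)\Delta+\rho\gamma\Delta+\rho L\bar\eta\ =\ (1-\rho/L)\Delta+\rho L\bar\eta.$$

After all rounds the loss is at most $\delta/4+L^2\bar\eta\le\delta/4+\delta/2+\delta/4$. Since (2) implies $\varepsilon<\frac12$, the last sweep makes the recorded policy greedy. □

**Lemma 2.** We use induction on $W$. The ideas of rearranging the program and of freezing inputs to reduce its width are from [5, 14]. Write $\sigma_t^k=E|\xi_t|^k$. If $W=1$, then $f$ depends on $U_T$ only, and the claim is clear.

*Rearrangement.* Let $a_t(j)$ be the expected output from state $j$ after step $t$, and number the states after each step so that $a_t$ is nondecreasing. Let $\Phi_t(i,U_t)$ be the transition map. For $t<T$,

$$E[f\xi_t]=\sum_iProb[\text{state } i\text{ before step }t]\;E\big[a_t(\Phi_t(i,U_t))\,\xi_t\big].$$

For each $t<T$, replace $U_t$ by a uniform variable on $(0,1)$, and replace $\xi_t$ and each $\Phi_t(i,\cdot)$ by their quantile functions. This preserves all transition probabilities and the law of each $\xi_t$. By the rearrangement inequality, no term $E[f\xi_t]$ decreases.

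The maps $\Phi_t(\cdot,u)$ now increase pointwise with $u$. Two pointwise ordered bijections are equal, so at most one bijection occurs at each step. Let $N_t$ indicate that the map at step $t$ is not a bijection, with $N_T=1$. On the event $N_t=0$, replace $\xi_t$ by its conditional mean $b_t$. This preserves $E[f\xi_t]$ and does not increase $\sigma_t$.

Put $q_t=E[N_t]$ and $\omega_t=q_t+N_t\le2$. If $q_t=0$ then $\xi_t=0$, and the term is omitted below. We claim that

$$E\big[|\xi_t|^k\omega_t^{1-k}\big]\ \le\ 2^k\sigma_t^k. \tag{8}$$

The event $N_t=1$ contributes at most $\sigma_t^k$. The event $N_t=0$ contributes $(1-q_t)|b_t|^kq_t^{1-k}$, which is at most $2^{k-1}\sigma_t^k$. For $q_t\ge\frac12$ this is immediate. For $q_t<\frac12$ it follows from $(1-q_t)|b_t|=|E[\xi_tN_t]|\le q_t^{1-1/k}\sigma_t$.

*Reducing the width.* Declare each step *frozen* or *free* by an independent fair coin, and reveal the frozen inputs. Call a frozen step with $N_t=1$ a *cut*. Divide time into blocks, each ending at a cut or at $T$. After a cut at most $W-1$ states are possible. Given the frozen data, $f$ is thus the output of a program of width $W-1$ that reads one block per step.

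Let $S_B$ be the sum of $\xi_t$ over the free steps of block $B$. The induction hypothesis and Jensen's inequality give

$$E\Big[f\sum_t\xi_t\Big]=2E\Big[f\sum_BS_B\Big]\le2(32k)^{W-2}\Big(E\sum_B|S_B|^k\Big)^{1/k}. \tag{9}$$

By Hölder's inequality, with both sums over the free steps of $B$,

$$|S_B|^k\ \le\ \Big(\sum\omega_t\Big)^{k-1}\sum|\xi_t|^k\omega_t^{1-k}.$$

For a free step $t\in B$, the first sum is at most $2+R^-+R^+$. Here $R^\pm$ is the total weight $\omega$ of the free steps between $t$ and the nearest cut, or end of the program, on either side. These two variables are independent of step $t$.

Scan away from $t$. A step $l$, once reached, adds expected weight $q_l$ and is a cut with probability $q_l/2$. At most one cut is reached, so from any point the expected remaining weight is at most 2. Let $w_i\le2$ be the weight added by the $i$-th step of the scan. Then

$$(R^\pm)^j\ \le\ j!\sum_{i_1\le\dots\le i_j}w_{i_1}\cdots w_{i_j}.$$

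Summing out the indices from the last to the first gives $E(R^\pm)^j\le j!\,4^j$. By Minkowski's inequality, $E(2+R^-+R^+)^{k-1}\le(8k)^{k-1}$. Together with (8), this yields $E\sum_B|S_B|^k\le(16k)^k\sum_t\sigma_t^k$. Substituting in (9) completes the induction. □

**Theorem 3.** Put $\beta=1/(\varepsilon L)$. We may assume $\beta\le\frac18$, since otherwise the claim is trivial.

Consider two domains with one state. Every action ends the episode with probability $1/L$, and otherwise returns to the state with no reward. In domain $j\in\{1,2\}$, a final step pays 1 if its action is $j$, and 0 otherwise. Action $j$ gives value $1/(1+\gamma)\ge\frac12$, and every other action gives 0. The probability that the rule selects action 2 is therefore at most $\frac14$ in domain 1 and at least $\frac34$ in domain 2. Fix the rule's random numbers so that the difference is still at least $\frac12$, for the following approximator.

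Given the table, the target for a non-final step with action $a$ is the same in both domains. Let $m$ be a nearest multiple of $\varepsilon/4$ to it. In either domain the expected target is within $\varepsilon/8+1/L\le\varepsilon/4$ of $m$. The approximator returns $m\pm\varepsilon/2$, independently for each entry, with the probabilities that make it unbiased. Its error is at most $\varepsilon$, and each entry takes at most $7/\varepsilon$ values. So the table has at most $W$ states.

The probabilities $p_1,p_2$ of the upper value in the two domains lie in $[\frac14,\frac34]$ and differ by at most $\beta$. They agree unless $a\in\{1,2\}$. For each of these two actions take a coin $\chi=\pm1$ with $Prob[\chi=1]=\lambda$, and choose the upper value with probability

$$\frac{p_1+p_2}2+\chi\,\frac{p_2-p_1}{4\beta}\ \in\ [0,1].$$

Then $\lambda=\frac12-\beta$ reproduces domain 1, and $\lambda=\frac12+\beta$ reproduces domain 2.

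The indicator $f$ of selecting action 2 is now the output of a program of width at most $W$. Its input at each sweep consists of two coins and $n$ uniform variables. We have $\frac{d}{d\lambda}E[f]=E[f\sum_t\xi_t]$, where $\xi_t$ is the derivative of the log-likelihood of the two coins. It has mean zero and satisfies $|\xi_t|\le8$. Integrating the bound of Lemma 2 over $\lambda$,

$$\tfrac12\ \le\ 2\beta\cdot8\,(32k)^{W-1}T^{1/k},$$

which implies the claim. □

**Corollary.** (a) If $\varepsilon=O((\ln L)^{-1/n})$, then for large $L$ condition (2) allows $d$ of order $\ln L$, and Theorem 2 gives $\ln T=O(\ln L)$. Conversely, let $T\le L^A$ with $A\ge1$, and take $k=\lceil2A\rceil$ in Theorem 3. Since $1/\varepsilon\le2^W$, we obtain $\sqrt L\le(64k)^W$. Hence $W$ is at least of order $\ln L$.

(b) For the upper bound take the largest $d$ allowed by (2), which is of order $\varepsilon^{-n}$. For the lower bound take $k=\lfloor(\varepsilon L)^{1/W}/64\rfloor$ in Theorem 3, which gives $T\ge2^{Wk}$. □

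**Theorem 4.** Put $\ell=\ln(NL/\delta)$, $\sigma=\varepsilon\Lambda$ and $\eta=\sigma\sqrt{\ell T}\,L^{1/4}$. By taking $c$ small, we make $\eta/\delta$ as small an absolute constant as we need.

For a given pair let $D_t=V_t(s)-r-\gamma V_t(s')\in[-1,1]$, and let $H_t$ be $G_t+D_t$ clipped to $[1,e^\Lambda]$. Then $G_{t+1}=H_te^{\zeta_t}$, where the $\zeta_t$ are martingale differences with $|\zeta_t|\le\sigma$. With probability at least $1-\delta/4$, for all pairs and all $t'<t\le T$,

$$\Big|\sum_{t'\le j<t}\zeta_j\Big|\le\ln2,\qquad \Big|\sum_{j<t}H_j\zeta_j\Big|\le C\sigma\sqrt\ell\,\Big(\sum_{j<T}H_j^2\Big)^{1/2}. \tag{10}$$

The first bound follows from Azuma's inequality. For the second, apply the maximal inequality to the supermartingales $\exp(\lambda\sum H_j\zeta_j-\frac12\lambda^2\sigma^2\sum H_j^2)$ with $\lambda=\pm2^{-i}\sqrt\ell/\sigma$ and $0\le i\le C\ln T$. Assume (10) from now on.

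*Size of the gaps.* The definition of $V$ gives $G_t+D_t\ge\min\{G_t,3\}$. Starting from the last time at which $H_j\ge3$, we find $G_t\ge\frac32$. Since $D_j\le1$, we also have

$$G_t\le2(G_j+t-j)\qquad\text{for } j\le t. \tag{11}$$

In particular, no target is ever clipped.

If $\min_aG_t(s,a)\le4$, a minimizing action has $H_t\le4$. Otherwise $D_t\le0$ for all actions at $s$. Following a minimizer from the last time at which the minimum was at most 4, we find $\min_aG_t(s,a)\le8$.

*Accumulated error.* Let $A=\sum_{t\le T}G_t$. By (11), a gap of height $\Gamma\ge16$ belongs to a run of at least $\Gamma/4$ gaps of height at least $\Gamma/4$. Thus $\max_tG_t\le4\sqrt A$, and $\sum_jH_j^2\le CA^{3/2}$.

Write $G_t=4+\sum_{j<t}D_j+E_t$, where $E_t=\sum_{j<t}H_j(e^{\zeta_j}-1)$. From (10), $|e^\zeta-1-\zeta|\le\sigma^2$ and $\sigma\sqrt T\le1$, we obtain $|E_t|\le C\sigma\sqrt\ell\,A^{3/4}$.

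Fix a start state $s_0$ and any deterministic policy $\pi$, and let $\langle\cdot\rangle$ be the discounted sum along its trajectory. Then $\langle1\rangle\le L$, and the terms $D_j$ telescope:

$$\langle G_t\rangle=4\langle1\rangle+\sum_{j<t}V_j(s_0)-t\,V^\pi(s_0)+\langle E_t\rangle. \tag{12}$$

Let $y=\langle A\rangle/T^2$. Hölder's inequality gives $\langle|E_t|\rangle\le C\eta Ty^{3/4}$. Summing (12) over $t$ gives $y\le4+C\eta y^{3/4}$, so $y\le C$. Hence $\langle|E_T|\rangle\le C\eta T$ for all such policies simultaneously.

Now compare (12) at $t=T$ for an optimal policy, which has $\langle G_T\rangle\ge0$, and for the greedy policy $\pi$, which has $\langle G_T\rangle\le8L$. We get

$$V^*(s_0)-V^\pi(s_0)\ \le\ 12L/T+C\eta\ \le\ 3\delta/4.$$

The failure of (10) adds at most $\delta/4$ to the loss. □
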